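# Marginalizing Out Inactive Variables Using One Stored Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A developer who iterates on a knowledge base touches only a few of its variables. DeepDive calls these variables active and seeks to marginalize out the others, but exact marginalization can produce an enormous factor graph. We ask how small a graph can stand in for the original, to relative error $\varepsilon$, under every future update to $k$ active variables. Suppose that arity and the total weight at each variable are bounded, and that the inactive variables satisfy Dobrushin's condition. We show that one stored sample then yields such a graph of size $O(k^3/\varepsilon^2)$, whatever the size and degree of the original. For fixed $\varepsilon$ and arity at least three, this is optimal up to a logarithm among all data structures. For bounded-degree Ising models, the required size is polynomial in $k$ up to and including the tree uniqueness threshold, and exponential immediately beyond it.

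## 1 Introduction

Knowledge base construction is iterative. A developer adds rules and labels, reruns inference, and inspects the errors. To shorten this loop, Shin et al. [1] *materialize* a factor graph, either as stored samples or as a sparser approximate graph, and apply later updates to the materialized object.

They also let the developer declare which relations she will work on. The variables of those relations are *active* and the rest are *inactive* [1, Appendix B.1]. Summing out the inactive variables may create a huge graph, so their heuristic splits these variables into conditionally independent groups. This does not help when the inactive variables form one large connected component.

We study the question behind that heuristic: *can the inactive variables be replaced by a graph whose size depends only on the number $k$ of active variables, and polynomially so?* Future updates are unknown and may move all the probability to an exponentially unlikely assignment. The replacement must therefore be accurate, in relative terms, on all $2^k$ assignments.

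**Materialization by Conditioning.** We draw one world, freeze most inactive variables at their sampled values, and delete most factors by tossing coins whose biases depend on that world. The remaining graph is *exactly* the posterior distribution given these outcomes. The outcomes reveal almost nothing about the active variables, so by Bayes' rule their distribution barely moves.

**Result Highlights.** Under Dobrushin's condition, we obtain size $O(k^3/\varepsilon^2)$. The exponent depends on neither the degree nor the slack in the condition, and it is optimal. For Ising models, our bound remains polynomial at the critical temperature, where correlations no longer decay exponentially. At every lower temperature, any data structure needs $2^{\Omega(k)}$ bits. Figure 1 summarizes the results.

**Outline.** Section 2 defines the problem. Section 3 presents the materialization techniques, and Section 4 gives the lower bounds. All proofs are in Appendix A.

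### Related Work

**Local Inference.** The closest prior technique discards variables far from the query and bounds the error by correlation decay [2, 3, 4]. The resulting size is polynomial only for bounded degree, and its exponent diverges at the uniqueness threshold; see [5] for the failure of truncation there. On trees, a typical boundary is known to matter less than a worst-case one [6]. We exploit this effect on general graphs and for all assignments at once.

**Sparsification.** Vertex sparsifiers have been studied for cuts [7] and Laplacians [8]. Feng, Guo, and Zhang [9] shrink zero-field ferromagnets by contraction, with a guarantee in total variation. Pairwise models with exponentially many hidden variables can approximate any distribution [10]. With no inactive variables, our size bound is the classical one for sampling the terms of a polynomial [11]. Our theorem shows that weakly coupled inactive variables, however many, cost only a constant factor more. We know of no earlier size bound of this kind.

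**Auxiliary Variables and Spin Systems.** Our coins are auxiliary variables in the style of Edwards and Sokal [12] and of Poisson minibatching [13], where they are redrawn at every step of a sampler. We draw them once and keep the result. Our analysis views conditioning as a martingale of measures, as in localization schemes [14]. Lemma A.3(b) is in the spirit of recent finite-field estimates at criticality [15, 16]. The exponential lower bound uses the phase gadgets of Sly and Sun [17].

## 2 Graphs with Inactive Variables

### 2.1 Definitions

A factor graph $G$ has variables with values $\pm1$ and an arbitrary *tuple weight* $h_v$ for each variable. Each factor is a function $\phi_f$ of a set $f$ of at least two variables. After adding a constant, $\phi_f$ takes values in $[0,w_f]$, and we call $w_f>0$ its *weight*. A world $I$ has probability
$$\Pr[I]\propto\exp\Big(\sum_v h_vI_v+\sum_f\phi_f(I)\Big).$$

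The variables are split into $k$ active variables $K$ and $n$ inactive variables $H$. We write $\pi(x)$ for the marginal probability of $x\in\{\pm1\}^K$. An *update* adds variables, factors, tuple weights, or evidence, none of which touches $H$. To *freeze* a variable is to substitute a value for it. We write $\operatorname{osc}F=\max F-\min F$, and we assume $0<\varepsilon\le1/4$.

**Definition 2.1.** An *$\varepsilon$-sparsifier* of $G$ is a factor graph that contains $K$, has arity at most that of $G$, and has a marginal $\pi'$ with
$$|\log\pi'(x)-\log\pi(x)|\le\varepsilon\quad\text{for all }x.$$
Its *size* is its number of variables plus its number of factors.

Up to constants, this is exactly what incremental inference requires.

**Proposition 2.2.**

(a) Apply the same update to $G$ and to an $\varepsilon$-sparsifier. Every event over the active and new variables then has the same probability in both, up to a factor $e^{\pm2\varepsilon}$.

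(b) Call two graphs *separated* if their marginals satisfy $\operatorname{osc}\log(\pi_1/\pi_2)\ge16\varepsilon$. For separated graphs, some update makes the marginal probabilities of an active variable differ by more than $2\varepsilon$.

**Example 2.3.** Consider a voting program with one active fact $u$ and $n$ inactive voters. Each voter has tuple weight $1$ and a factor $I_uI_v/n$. Every voter is adjacent to $u$, and deleting half of them changes the log-odds of $u$ by a constant. In contrast, freezing *all* of them at sampled values typically changes it by $O(n^{-1/2})$.

### 2.2 Types of Graphs

**Weakly Coupled Graphs.** Fix $0<\delta\le1\le L$. A graph is *weakly coupled* if every inactive $v$ satisfies
$$\sum_{f\ni v}w_f\le L,\qquad \frac12\sum_{f\ni v}w_f\,(|f\cap H|-1)\le1-\delta.\tag{1}$$
The second inequality is the usual weight form of Dobrushin's condition, imposed on the inactive part only. The degree is unrestricted. The *exposure* of the active variables is
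$$W=1+\sum_f w_f\,|f|\,|f\cap K|.$$
If the arity and the total weight at each active variable are bounded, then $W=O(k)$.

**Ising Models.** Here the factors are $J_eI_uI_v$, with $|J_e|\le\beta$, on the edges $e=uv$ of a simple graph of maximum degree $d\ge3$. We write
$$b=d-1,\qquad\theta=\tanh\beta=b^{-\alpha}.$$
The tree uniqueness threshold is $\alpha=1$, and larger $\alpha$ means weaker coupling.

The constants $c,C$ and those hidden in asymptotic notation depend only on $(\delta,L)$ or on $(d,\beta)$, and on the arity when it is fixed.

## 3 Materializing the Active Variables

**Problem Setting.** In the materialization phase, we are given $G$ and one world $I\sim\Pr$, and we output a sparsifier. In the inference phase, we apply each update to the sparsifier. By Proposition 2.2(a), one successful materialization serves all updates, including those chosen after seeing earlier answers.

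### 3.1 Strawman: Truncation

We could keep only the variables within distance $R$ of $K$. For Ising models with $\alpha>1$, correlation decay [3] bounds the error by $O(k(b\theta)^R)$, which gives size $O(k(k/\varepsilon)^{1/(\alpha-1)})$. The exponent diverges as $\alpha\to1$. In Example 2.3, truncation removes nothing.

### 3.2 Conditioning Approach

We first assign each variable a *score*, which bounds how much the active variables can affect it. Set $s_u=1$ for $u\in K$, write $s_f=\sum_{u\in f}s_u$, and define for $v\in H$
$$\ell_v=\frac12\sum_{f\ni v}w_f(s_f-s_v),\qquad m_v=\sum_{f\ni v}w_f .$$
The inactive scores solve the linear system
$$s_v=(1+\delta)\,\ell_v+1/n.\tag{2}$$

> **Algorithm 1: Conditioning Approach (Materialization)**
>
> *Input:* a weakly coupled graph $G$, a world $I\sim\Pr$, and $\tau=c\,\varepsilon^2/(kW)$.
>
> 1. Solve (2). The scores stay fixed from now on, while $\ell_v$ and $m_v$ refer to the current weights.
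> 2. Freeze at $I_v$ every $v\in H$ with $s_v\le32\tau/\delta$. Discard the factors whose variables are all frozen.
> 3. Visit once each remaining factor $f$ with $p_f:=w_fs_f/\tau<1$:
>    - (a) With probability $(1-p_f)e^{-\phi_f(I)}$, delete $f$ and set $w_f\leftarrow0$.
>    - (b) Otherwise, set $\phi_f\leftarrow\log\big(1+(e^{\phi_f}-1)/p_f\big)$ and $w_f\leftarrow w_f/p_f$.
>    - (c) Freeze at $I_v$ every unfrozen $v\in f\cap H$ with $\ell_v>(1-\delta/4)s_v$ or $m_v>2L$.
> 4. Return the remaining graph.

**Theorem 3.1.** With probability at least $0.8$, Algorithm 1 returns an $\varepsilon$-sparsifier of size $O(kW^2/\varepsilon^2)$. In particular, the size is $O(k^3/\varepsilon^2)$ when $W=O(k)$.

The algorithm needs one linear solve and one pass over the factors. If $\phi_f$ is a weighted Boolean formula, Line 3(b) changes only its weight. Line 3(c) keeps the reweighted factors from making any variable too sensitive.

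### 3.3 Freezing Approach

For bounded degree, it suffices to freeze variables. This reaches beyond condition (1), all the way to the threshold.

**Theorem 3.2.** Every Ising model with $\alpha\ge1$ has a set $B\subseteq H$ with the following property. With probability at least $0.9$, freezing $B$ at its values in $I\sim\Pr$ gives an $\varepsilon$-sparsifier of size
$$O\big(k(k/\varepsilon)^{2/(2\alpha-1)}\big)\ \text{ if }\alpha>1,\qquad O(k^7/\varepsilon^6)\ \text{ if }\alpha=1.$$

The first bound improves on the truncation bound for every $\alpha>1$, and its exponent of $k$ is always below $3$.

## 4 Limits of Materialization

Our lower bounds apply to any stored object, including a collection of samples. We say that a class of graphs *needs $N$ bits* if every encoding that determines the active variables' marginals to within $\pm\varepsilon$, after every update, uses at least $N$ bits on some graph of the class. We take $k$ to be large.

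**Theorem 4.1.** For fixed $r\ge2$, weakly coupled graphs of arity $r$ with $W=O(k)$ need $\Omega(\min\{k^r,k^3/\varepsilon^2\})$ bits.

For these graphs, if tuple weights are polynomially bounded, rounding stores the output of Algorithm 1 in $O(\log(k/\varepsilon))$ bits per variable and factor. Theorem 3.1 is therefore optimal up to this logarithm whenever $r\ge3$ and $\varepsilon=\Omega(k^{-(r-3)/2})$.

The graphs that prove Theorem 4.1 are dense. The next theorem shows that inactive variables rule out near-linear size even for sparse pairwise graphs.

**Theorem 4.2.** For fixed $\varepsilon$, Ising models with $\alpha\ge1$ need $k^{1+1/(2\alpha)-o(1)}$ bits.

**Theorem 4.3.** Ising models with $\alpha<1$ need $2^{\Omega(k)}$ bits, even for $\varepsilon=1/4$.

At the threshold, $d\beta\to1$ as $d\to\infty$. Hence Theorem 3.1 fails exponentially if $1-\delta$ in (1) is replaced by any constant above $1$.

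| Graphs | Upper bound (size) | Lower bound (bits) |
|---|---|---|
| Weakly coupled, fixed arity $\ge3$, $W=O(k)$ | $O(k^3)$ | $\Omega(k^3)$ |
| Ising, $\alpha>1$ | $O(k^{1+2/(2\alpha-1)})$ | $k^{1+1/(2\alpha)-o(1)}$ |
| Ising, $\alpha=1$ | $O(k^7)$ | $k^{3/2-o(1)}$ |
| Ising, $\alpha<1$ | $2^{O(k)}$ [10] | $2^{\Omega(k)}$ |

*Figure 1: The cost of materializing $k$ active variables for fixed $\varepsilon$. No bound depends on the number of inactive variables.*

## 5 Conclusion

We showed that one stored sample reduces a weakly coupled factor graph to a graph of essentially optimal size that remains accurate under all updates to its active variables. For Ising models, polynomial size is possible exactly when $(d-1)\tanh\beta\le1$. We did not determine the exact exponents in the two middle rows of Figure 1, and we have not evaluated the algorithms experimentally.

## Appendix A: Additional Theoretical Details

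### A.1 Common Tools

**Proof of Proposition 2.2.** For (a), the update multiplies both marginals by the same nonnegative function. The weight of an event and the normalizing constant each differ by a factor $e^{\pm\varepsilon}$.

For (b), let $x,x'$ attain the oscillation $D\ge16\varepsilon$. Add evidence where they agree. Tie the other active variables with strong pairwise factors, so that in the limit only $x$ and $x'$ survive. Add a tuple weight that makes their log-odds $\pm D/2$ in the two graphs. The marginals then differ by $\tanh(D/4)\ge\tanh4\varepsilon\ge3\varepsilon$ in the limit. ∎

By (b), a class that contains $2^{\Omega(N)}$ pairwise separated graphs needs $\Omega(N)$ bits.

For the upper bounds, we make a bounded sequence of possibly randomized observations $o_1,o_2,\dots$ of $I$. Let $\mathcal F_t$ record the first $t$ of them, and let
$$\rho_t(x)=\frac{\Pr[o_t\mid I_K=x,\ \mathcal F_{t-1}]}{\Pr[o_t\mid\mathcal F_{t-1}]}.$$
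Then $\mathbb E[\rho_t(x)\mid\mathcal F_{t-1}]=1$. By Bayes' rule, the final posterior of $I_K$ is $\pi'(x)=\pi(x)\prod_t\rho_t(x)$.

We say that step $t$ has *cost* $c_t$, a number determined by $\mathcal F_{t-1}$, if one of the following holds for all $x$ and all outcomes:

- (i) $|\log\rho_t(x)|\le\sqrt{c_t}$;
- (ii) $|\rho_t(x)-1|\le\varepsilon/(20k)$ and $\mathbb E[(\rho_t(x)-1)^2\mid\mathcal F_{t-1}]\le c_t$.

**Lemma A.1.** If $\mathbb E\sum_tc_t\le\varepsilon^2/(800k)$, then with probability at least $0.9$ we have $|\log(\pi'(x)/\pi(x))|\le\varepsilon$ for all $x$.

*Proof.* Let $q=\pm10k/\varepsilon$. We claim that $\mathbb E[\rho_t^q\mid\mathcal F_{t-1}]\le e^{2q^2c_t}$.

In case (i), Jensen's inequality and Hoeffding's lemma at exponent $1$ place the conditional mean of $\log\rho_t$ in $[-c_t/2,0]$. Hoeffding's lemma at exponent $q$ then gives the claim. In case (ii), we have $|q||\rho_t-1|\le1/2$ and $|q|\ge40$, so Taylor's theorem gives
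$$\rho_t^q\le1+q(\rho_t-1)+2q^2(\rho_t-1)^2,$$
and the claim follows again.

Therefore $(\pi'(x)/\pi(x))^q\exp(-2q^2\sum_tc_t)$ has expectation at most $1$. Apply Markov's inequality and a union bound over $x$ and the sign of $q$. With probability at least $0.95$, every $x$ satisfies
$$\Big|\log\frac{\pi'(x)}{\pi(x)}\Big|\le\frac{\log(40\cdot2^k)}{|q|}+2|q|\sum_tc_t .$$
The first term is at most $\varepsilon/2$. With probability at least $0.95$ we have $\sum_tc_t\le\varepsilon^2/(40k)$, and then the second term is also at most $\varepsilon/2$. ∎

### A.2 Proofs for Weakly Coupled Graphs

We use the following form of Dobrushin's comparison argument [2].

**Lemma A.2.** Suppose that the scores are positive and that every unfrozen $v\in H$ has $\ell_v<s_v$ and $m_v\le3L$. Then, for all $x,x'$:

(a) the distributions given $x$ and given $x'$ can be coupled so that each variable $u$ disagrees with probability at most $s_u$;

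(b) $\Pr[I_v=a\mid x]\le e^{Cs_v}\Pr[I_v=a\mid x']$ for every unfrozen $v\in H$ and $a=\pm1$.

*Proof.* Given two worlds, let $\omega_v$ be the total weight of the factors at $v$ that contain a disagreement other than $v$. The log-odds of $v$ given all other variables differ by at most $2\omega_v$. So the corresponding probabilities differ by at most $\omega_v/2$, and their logarithms by at most $2\omega_v$.

Run Gibbs samplers on the unfrozen inactive variables given $x$ and given $x'$. Update the same variable in both and couple the updates optimally. A stationary distribution of this pair is a coupling of the two conditional distributions. Its disagreement probabilities satisfy
$$e_v\le\tfrac12\mathbb E\,\omega_v\le\tfrac12\sum_{f\ni v}w_f\sum_{u\in f\setminus v}e_u$$
for unfrozen $v\in H$, and $e_u\le s_u$ for active or frozen $u$. If $\gamma=\max_ve_v/s_v$ exceeded $1$, a maximizing $v$ would satisfy $e_v\le\gamma\ell_v<\gamma s_v$, a contradiction. This proves (a).

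Let $P_{\max}$ and $P_{\min}$ be the extreme values of the probability of $I_v=a$ given all other variables. Since $m_v\le3L$, we have $P_{\max}\le e^{6L}P_{\min}$. Under the coupling, the two probabilities in (b) differ by at most
$$2P_{\max}\mathbb E\,\omega_v\le4e^{6L}s_vP_{\min}.$$
Both are at least $P_{\min}$, which proves (b). ∎

**Proof of Theorem 3.1 (UB for Weak Coupling).**

*Scores.* The coefficients of the inactive scores on the right of (2) form a symmetric nonnegative matrix with row sums at most $1-\delta^2$. So (2) has a unique solution, and it is positive. Summing (2) over $v$ gives the first of the following bounds, and the other two follow from (1) and (2):
$$\sum_{v\in H}s_v\le W/\delta^2,\qquad\sum_fw_fs_f=O(W),\qquad\ell_v\le(1-\delta/2)s_v\ \text{ initially}.\tag{3}$$
Below, $w_f$ denotes the original weight. Choose $c$ small enough that $32\tau/\delta\le1$. Every factor visited in Line 3 contains a variable of score at least $32\tau/\delta$. Its weight if kept is therefore
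$$\eta_f:=w_f/p_f=\tau/s_f\le\delta/32.$$
The modified factor does take values in $[0,\eta_f]$, because $e^{w}-1\le p(e^{w/p}-1)$ by convexity.

*The current graph is the posterior.* Treat each freezing and each coin toss as one observation. Freezing $v$ conditions on $I_v$. Deleting $f$ has likelihood proportional to $e^{-\phi_f(I)}$, which cancels the factor. Keeping $f$ has likelihood
$$1-(1-p_f)e^{-\phi_f}=p_f\,e^{-\phi_f}\big(1+(e^{\phi_f}-1)/p_f\big),$$
which replaces the factor as in Line 3(b). The choice of the next observation depends only on earlier outcomes. Hence the current graph always describes the distribution of $I$ given $\mathcal F_t$.

*Lemma A.2 applies at every step.* During Line 2, this follows from (1) and (3). Before each coin toss, every unfrozen $v\in H$ has $\ell_v\le(1-\delta/4)s_v$ and $m_v\le2L$. The toss raises $\ell_v$ by at most $\eta_fs_f/2=\tau/2<\delta s_v/64$, and it raises $m_v$ by at most $1$. So the hypotheses also hold during Line 3(c).

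*Cost of a coin.* Let $a(x)=\mathbb E[e^{-\phi_f}\mid x,\mathcal F_{t-1}]$ and $\bar a=\mathbb E[e^{-\phi_f}\mid\mathcal F_{t-1}]$. Lemma A.2(a) gives
$$|a(x)-\bar a|\le w_fs_f=p_f\tau,$$
and $\bar a\ge1/2$ because $w_f\le1/32$. The factor is kept with conditional probability between $p_f$ and $p_f+w_f\le2p_f$. Thus $|\rho_t-1|\le\tau$ if it is kept, and $|\rho_t-1|\le2p_f\tau$ if it is deleted. For small $c$, the step is of type (ii) with cost $6p_f\tau^2=6\tau w_fs_f$. By (3), the coins cost $O(\tau W)$ in total.

*Cost of freezing.* By Lemma A.2(b), freezing $v$ is a step of type (i) with cost $O(s_v^2)$. Line 2 therefore costs $O(\tau\sum_{v\in H}s_v)=O(\tau W)$.

Now let $v\in H$ survive Line 2. The new weight $w'_f\in\{0,\eta_f\}$ of a visited factor has conditional mean at most
$$(p_f+w_f)\eta_f\le(1+\delta/32)w_f.$$
So $\ell_v$ equals its initial value, plus a drift of at most $\delta s_v/32$, plus a martingale. Each term $\frac12w'_f(s_f-s_v)$ lies in $[0,\tau/2]$, and the conditional means of these terms sum to at most $2s_v$. The martingale therefore has variance at most $\tau s_v$. It must exceed $\delta s_v/8$ to trigger Line 3(c), which by Doob's inequality has probability $O(\tau/s_v)$.

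Similarly, $m_v$ has drift at most $L/32$. Its martingale part has variance at most $2L\tau/s_v$, since $\eta_f\le\tau/s_v$. So $m_v$ ever exceeds $2L$ with probability $O(\tau/s_v)$. The expected cost of Line 3(c) is thus $\sum_vO(s_v^2\cdot\tau/s_v)=O(\tau W)$.

*Accuracy and size.* The expected total cost is $O(\tau W)=O(c\,\varepsilon^2/k)$, so Lemma A.1 applies for small $c$. By (3), only $O(W/\tau)$ inactive variables survive Line 2. The expected number of surviving factors, including those with $p_f\ge1$, is at most $2\sum_fp_f=O(W/\tau)$. By Markov's inequality, the size is $k+O(W/\tau)=O(kW^2/\varepsilon^2)$ with probability at least $0.9$. ∎

**Proof of Theorem 4.1 (LB for Weak Coupling).** We may assume that $k$ is even. Split $K$ into $k/2$ *heads* and $k/2$ *tails*, and fix $D$ distinct sets $T$ of $r-1$ tails. For a sign vector $\xi$, take the graph with no inactive variables and log-weight
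$$F_\xi(x)=\frac1D\sum_{i\text{ head}}\sum_T\xi_{i,T}\,x_i\prod_{j\in T}x_j .$$
It has $W=O(k)$. By the Gilbert–Varshamov bound, there are $2^{\Omega(kD)}$ sign vectors that pairwise differ in at least $kD/8$ places.

For two of them, write $F_\xi-F_{\xi'}=\sum_ix_iP_i$, where $P_i$ depends only on the tails. If $D_i$ signs differ at head $i$, then $\|P_i\|_2=2\sqrt{D_i}/D$ under the uniform distribution. Polynomials of degree at most $r$ satisfy $\|P\|_1\ge e^{-r}\|P\|_2$ [18, Chapter 9]. Choosing the tails at random and then $x_i=\operatorname{sign}P_i$ gives
$$\operatorname{osc}(F_\xi-F_{\xi'})\ge e^{-r}\sum_i\frac{2\sqrt{D_i}}D\ge\frac{2e^{-r}}{D^{3/2}}\sum_iD_i=\Omega(k/\sqrt D).$$
The graphs are therefore separated for $D=\min\{\binom{k/2}{r-1},\lfloor ck^2/\varepsilon^2\rfloor\}$. ∎

### A.3 Proofs for Ising Models

We use Weitz's recursion [3]. A *submodel* is obtained by removing some variables and, for each edge from a removed variable to a remaining one, either deleting the edge or fixing its removed end to $\pm1$. Freezing is a special case. Let $\lambda_v$ be half the log-odds of $v$ in a submodel, given $x$. Then
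$$\lambda_v=h_v+\sum_{e=vz}\varphi_{J_e}(\lambda_{z\to v}),\qquad\varphi_J(\lambda)=\operatorname{artanh}(\tanh J\tanh\lambda).\tag{4}$$
A deleted edge contributes $0$, and an edge with an active or fixed end contributes $\pm J_e$. For any other edge, $\lambda_{z\to v}$ is half the log-odds of $z$ in a smaller submodel: remove $v$, delete $e$, and fix the $v$-ends of earlier edges to $+1$ and of later edges to $-1$. The identity follows by flipping these ends one at a time.

With $t=\tanh J$, we have
$$\varphi_J'(\lambda)=\frac{t}{1+(1-t^2)\sinh^2\lambda}.\tag{5}$$
Its absolute value increases with $|J|$ and decreases with $|\lambda|$. So $\varphi_J$ maps an interval of length $y$ to one of length at most $\psi(y):=2\varphi_\beta(y/2)\le\theta y$.

**Lemma A.3.**

(a) If $B$ is frozen at any values and $v\in H\setminus B$, then
$$\operatorname{osc}_x\lambda_v\le2\beta\sum_p\theta^{|p|-1},$$
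where $p$ ranges over simple paths from $K$ to $v$ whose interiors avoid $K\cup B$.

(b) If $\alpha=1$, there are numbers $\bar s_v$ with $\sum_v\bar s_v^3=O(k)$ such that $\operatorname{osc}_x\lambda_v\le\bar s_v$ in every submodel.

*Proof.* Part (a) follows by unrolling (4). An edge to an active variable contributes oscillation at most $2\beta$, and every other edge multiplies oscillation by at most $\theta$.

For (b), let $z,v\in H$ be adjacent. Let $y_{z\to v}\le2\beta d$ be the largest value of $\operatorname{osc}_x\lambda_z$ over submodels in which $v$ is removed and $zv$ is deleted. Let $k_z$ be the number of active neighbors of $z$. By (4),
$$y_{z\to v}\le2\beta k_z+\sum_{u\in H,\ u\sim z,\ u\ne v}\psi(y_{u\to z}).$$
Summing over all ordered pairs gives $\sum y\le O(k)+b\sum\psi(y)$. Since $b\theta=1$, equation (5) gives $b\psi(y)\le y-cy^3$ on $[0,2\beta d]$. Hence $\sum y^3=O(k)$. Now take $\bar s_v=2\beta k_v+\sum_{z\in H,\,z\sim v}y_{z\to v}$. ∎

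**Proof of Theorem 3.2 (UB for Ising).** Freezing $v$ is a step of type (i) with cost $4(\operatorname{osc}_x\lambda_v)^2$. The degree is bounded, so it suffices to count the variables that remain.

*Case $\alpha>1$.* Let $a_v=\sum_p\theta^{|p|}$, summed over simple paths of length more than $R$ from $K$ to $v$. Then $\sum_va_v=O(k(b\theta)^R)$. Keep the variables within distance $R$ of $K$ and those with $a_v>\theta^R$. There are $O(kb^R)$ of them.

Freeze the others. By Lemma A.3(a), the total cost is
$$O\Big(\theta^R\sum_va_v\Big)=O\big(k\,b^{-(2\alpha-1)R}\big).$$
Choose the least $R$ with $b^{(2\alpha-1)R}\ge Ck^2/\varepsilon^2$ and apply Lemma A.1.

*Case $\alpha=1$.* Let $\sigma=c\varepsilon^2/k^2$ and $B=\{v\in H:\bar s_v\le\sigma\}$. By Lemma A.3(b), only $O(k/\sigma^3)=O(k^7/\varepsilon^6)$ variables lie outside $B$. It remains to order $B$ so that freezing it is cheap.

For a nonempty $B'\subseteq B$, consider the simple paths from $K$ to $B'$ whose interiors avoid $K\cup B'$. None is a prefix of another. There are at most $dk$ first edges and at most $b$ continuations at each step, so Kraft's inequality gives $\sum_pb^{-(|p|-1)}\le dk$. By Lemma A.3(a), some $v\in B'$ has oscillation at most $2\beta dk/|B'|$ once $B'\setminus\{v\}$ is frozen.

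Starting from $B'=B$, place this $v$ last and order the rest recursively. The total cost is at most
$$4\sum_{t\ge1}\min\{\sigma,\,2\beta dk/t\}^2=O(k\sigma),$$
and Lemma A.1 applies for small $c$. ∎

**Proof of Theorem 4.2 (LB for Ising, $\alpha\ge1$).**

*Construction.* Split $K$ into heads and tails as before. Join each active variable to the root of its own complete $b$-ary tree of depth $R$, which has $D=b^R\le k/2$ leaves. All these couplings equal $\beta$, and there are no tuple weights.

Fix a simple $D$-regular bipartite graph $\Gamma$ between heads and tails. For each $ij\in\Gamma$, join an unused leaf of tree $i$ to an unused leaf of tree $j$. This *cross edge* has $\tanh J=t\,\xi_{ij}$, where $t=1/R$ and $\xi_{ij}=\pm1$. We take $R$ large and set $\kappa=t\theta^{2R}$.

*Second derivatives.* View $F=\log\pi$ as a multilinear polynomial. On $\{\pm1\}^K$, the derivative $\partial_uF$ is half the log-odds of $u$ given the other active variables. Flipping $x_{u'}$ moves the field at its root from $-\beta$ to $\beta$. Differentiate (4) with respect to that field. This expresses $\partial_u\partial_{u'}F$ as $\beta$ times the average, over the field, of
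$$\sum_p\ \prod_{e\in p}\varphi'_{J_e}(\cdot),$$
where $p$ ranges over simple paths from $u$ to the root of $u'$.

We bound each slope by $\tanh|J_e|$. The paths from a leaf to the other leaves of its tree then have total weight at most $\sum_{h\ge1}(b\theta^2)^h\le1$. So, summed over $u'$, the paths from $u$ with $g$ cross edges have total weight at most $D\theta^{2R}t^g$. This has two consequences:

- The Hessian of $F$ has absolute row sums $O(D\kappa)$ on $[-1,1]^K$.
- For at least half the pairs $ij\in\Gamma$, the paths with $g\ge2$ contribute $O(t\kappa)$ to $\partial_i\partial_jF$. We call these pairs *good*. They can be chosen independently of $\xi$.

For $ij\in\Gamma$, exactly one path has $g=1$. By (5), it contributes a term of sign $\xi_{ij}$ and magnitude $\Omega(\kappa\prod\cosh^{-2}\lambda)$, where $\lambda$ runs over the arguments of its slopes.

Each such $\lambda$ belongs to a variable $z$ on the path, in a submodel where the preceding edge is deleted. Condition on everything outside the piece of tree that contains $z$. This piece feels fields of magnitude at most $\beta$ at the root and $2t$ at the leaves, and no others. By (4),
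$$|\lambda|\le\beta\theta^{\operatorname{depth}(z)}+4t.$$
Hence $\sum\lambda^2=O(1)$, and the product is $\Omega(1)$. For large $R$, the Fourier coefficient of every good pair therefore satisfies $\xi_{ij}\hat F(\{i,j\})\ge c\kappa$.

*Separation.* Take $2^{\Omega(kD)}$ sign vectors that pairwise differ on at least a quarter of the good pairs, and let $\Delta=F_\xi-F_{\xi'}$. Let $M=O(D\kappa)$ bound the absolute row sums of its Hessian. Since $\Delta$ is even, $\nabla\Delta(0)=0$, and so $|\partial_u\Delta|\le M$ on the cube.

By Parseval's identity, some $z\in\{\pm\frac12\}^K$ has $\|\nabla\Delta(z)\|_2^2=\Omega(kD\kappa^2)$. The point $z+\nabla\Delta(z)/(2M)$ lies in the cube, and moving there increases $\Delta$ by at least $\|\nabla\Delta(z)\|_2^2/(4M)$. A multilinear function attains its extremes at vertices, so
$$\operatorname{osc}\Delta=\Omega(k\kappa)=\Omega(kD^{-2\alpha}/R).$$
The graphs are thus separated for some $D=k^{1/(2\alpha)-o(1)}$. ∎

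**Proof of Theorem 4.3 (LB for Ising, $\alpha<1$).**

*Gadget.* Take $d$-regular, locally tree-like edge expanders on $N\to\infty$ vertices, such as random regular graphs. Give them couplings $\beta$ and no tuple weights. Let $\mu_+$ be the Ising distribution conditioned on a positive sum of spins. We use three results of [19], namely Lemma 4.1 and Theorems 2.4 and 2.5:

1. The sum of spins is zero with probability $o(1)$.
2. For all but $o(N)$ edges, the distribution of the endpoints under $\mu_+$ approaches the edge marginal of the plus measure on the tree. This marginal is proportional to $e^{\beta aa'}(1+ma)(1+ma')$, where $m=m(d,\beta)\in(0,1)$.
3. For any choice of uniformly bounded local functions $f_i$, the average $N^{-1}\sum_if_i$ concentrates around its mean under $\mu_+$.

For every fixed $T$, we can choose $T$ disjoint edges as in item 2 that are asymptotically independent under $\mu_+$. To choose the next edge, condition on any assignment to the earlier ones; this event has probability bounded below. Consider the edges on which the conditioning raises the probability of a given pattern by more than a fixed amount. Item 3, applied to the number of these edges that show the pattern, implies that there are $o(N)$ of them. So almost any edge can be chosen next.

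Delete the $T$ edges and call their endpoints *ports*. Each port now has a spare edge. Deletion cancels the factors $e^{\beta aa'}$, so the distribution of the ports tends to
$$\frac12\sum_{\zeta=\pm1}\prod_i\frac{1+m\zeta a_i}2.$$
In the limit, the gadget acts as a single variable $\zeta$.

An edge with coupling $J$ between ports of two gadgets contributes a factor $1+m^2\zeta\zeta'\tanh J$. A tuple weight $h$ on a port contributes $1+m\zeta\tanh h$. Using enough ports, we can therefore simulate any finite pairwise model, with arbitrary weights, to any accuracy.

*Encoding a set.* Let $S\subseteq\{\pm1\}^k$ be nonempty. Simulate variables $g_z\in\{0,1\}$ for $z\in S$ and $\zeta_1,\dots,\zeta_k\in\{\pm1\}$, with the pairwise log-weight
$$-A\Big[\Big(\sum_zg_z-1\Big)^2+\sum_i\Big(\zeta_i-\sum_zz_ig_z\Big)^2\Big].$$
As $A\to\infty$, the vector $\zeta$ becomes uniform on $S$. Join the $i$th active variable to a port of $\zeta_i$ with coupling $\beta$. The marginal on $K$ is then arbitrarily close to
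$$\pi_S(x)\propto\sum_{z\in S}\varrho^{\operatorname{dist}(x,z)},\qquad\varrho=\frac{1-m\theta}{1+m\theta}<1,$$
where $\operatorname{dist}$ is Hamming distance.

Take a code $\mathcal C$ of minimum distance at least $k/4$ and even size $2^{\Omega(k)}$, small enough that $|\mathcal C|\varrho^{k/4}\le e^{-3}$. Let $S\ne S'$ be subsets of $\mathcal C$ of size $|\mathcal C|/2$, and pick $z\in S\setminus S'$ and $z'\in S'\setminus S$. Then
$$\pi_S(z)/\pi_S(z')\ge e^3,\qquad\pi_{S'}(z)/\pi_{S'}(z')\le e^{-3}.$$
Hence $\operatorname{osc}\log(\pi_S/\pi_{S'})\ge6>16\varepsilon$. This gives $2^{\Omega(|\mathcal C|)}$ pairwise separated Ising models, so the class needs $\Omega(|\mathcal C|)=2^{\Omega(k)}$ bits. ∎
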